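# On the effective dimension of local polynomial estimators with large bandwidth matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Large bandwidth values remove irrelevant directions from a kernel regression estimator, so that in a multi-index model its convergence rate depends on the number of indices. This study asks which number takes this role for the local polynomial estimator of degree $p$. For every $C^{p+1}$ regression function that is not a polynomial of degree at most $p$, the best mean integrated squared error that a bandwidth matrix can guarantee over designs bounded above and below is shown to be of exact order $n^{-2(p+1)/(2(p+1)+\rho_p)}$. The effective dimension $\rho_0$ is the number of indices, and $\rho_1$ is the noncommutative rank of the span of the Hessian matrices. For higher degrees $\rho_p$ can be any rational number between one and the number of variables. For the local linear estimator, smoothness of the design can at best halve the effective dimension. A bandwidth matrix selected by sample splitting attains the rate without a logarithmic loss.

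## 1 Introduction

For a sample $(Z_1,Y_1),\dots,(Z_n,Y_n)$ in $\mathbb R^d\times\mathbb R$, the local polynomial estimator of degree $p$ at $x$ fits a polynomial by least squares with the weights $k(H^{-1}(x-Z_i))$. Here $k$ is the kernel and $H$ is the bandwidth matrix. The case $p=0$ is the Nadaraya–Watson estimator. With $H\to O$, the usual squared error rate is $n^{-2(p+1)/(2(p+1)+d)}$ (Stone 1982).

Hall et al. (2007) proved that cross-validation removes independent irrelevant variables by sending their bandwidths to infinity. Conn and Li (2019) obtained the corresponding reduction of dimension for multi-index models. Moriyama (2026) allowed non-symmetric matrices with diverging elements and derived upper bounds in which the number of indices replaces $d$. These results concern $p=0$ and give sufficient conditions.

For $p\ge1$, a direction need not be irrelevant to admit a large bandwidth. It is known that local linear fits can use large bandwidths for variables entering linearly (Li and Racine 2004; Lafferty and Wasserman 2008; Giordano et al. 2020). The classical theory of optimal bandwidth matrices (Ruppert and Wand 1994; Yang and Tschernig 1999) works with $H\to O$. Kokot et al. (2026) study local constant fits with a location-dependent metric, whereas one global matrix is used here. These works leave the following question unanswered.

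> Given a regression function $m$ and a degree $p$, what is the best convergence rate over all bandwidth matrices, and for which $m$ is it faster than the $d$-dimensional rate?

This study answers the question with matching upper and lower bounds. As in Moriyama's construction, the matrix may depend on the structure of $m$ and must work for every admissible design. For a kernel-averaged version of the loss, the same rate is shown to be exact for each single design.

The algebraic ideas have precedents. Mirebeau (2010, Proposition 2.1) determined the binary forms whose interpolation error can be made arbitrarily small on triangles of unit area. Lemma 1 below is a quantitative, $d$-dimensional version of his compactness argument. The number $\rho_p$ is a real analogue, for a space of symmetric tensors, of the $G$-stable rank of Derksen (2022) and Jiang (2022). The noncommutative rank is used in the form given by Fortin and Reutenauer (2004). The contribution here is to show that these quantities determine the risk of the kernel estimator.

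Section 2 defines the effective dimension and obtains the exact rate. Sections 3 and 4 study the cases $p\le1$ and $p\ge2$, respectively. Section 5 treats bandwidth selection and two examples, and Section 6 concludes.

## 2 Case of general degree

Put $q:=p+1$, and let $\mathcal P$ be the space of polynomials of degree at most $p$. The following conditions are supposed throughout.

- **(A1)** $\Omega\subset\mathbb R^d$ is compact and convex, has nonempty interior, and is scaled to have diameter at most one. The $Z_i$ are i.i.d. on $\Omega$ with a density in $\mathcal F:=\{f:\lambda^{-1}\le|\Omega|f\le\lambda\}$, where $\lambda>1$ is fixed.
- **(A2)** $Y_i=m(Z_i)+e_i$. The $e_i$ are i.i.d. and independent of the $Z_i$, with mean zero, positive variance and finite fourth moment. The function $m$ is $C^q$ near $\Omega$, and $m|_\Omega\notin\mathcal P$.
- **(A3)** $k\ge0$ is Lipschitz, vanishes outside the unit ball, and satisfies $k(0)>0$.

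The matrix $H$ is any regular matrix. Set $w_x(z):=k(H^{-1}(x-z))$ and
$$\widehat P_x:=\operatorname*{argmin}_{P\in\mathcal P}\sum_{i=1}^n w_x(Z_i)\{Y_i-P(Z_i)\}^2,$$
with $\widehat P_x:=0$ if the minimizer is not unique. Let $[\cdot]$ denote truncation to $[-M,M]$, where $M\ge\|m\|_\infty+1$ and $\|\cdot\|_\infty$ is the supremum norm on $\Omega$. The estimator is $\widehat m(x):=[\widehat P_x(x)]$. We consider two risks:
$$R_f(H):=\mathbb E\int_\Omega(\widehat m-m)^2,\qquad
R_f^*(H):=\mathbb E\int_\Omega\frac{\int_\Omega w_x(z)\{[\widehat P_x(z)]-m(z)\}^2\,dz}{\int_\Omega w_x(z)\,dz}\,dx .$$
The first is the mean integrated squared error (MISE). The second assesses each local fit over its own window, in the spirit of the criterion of Xia et al. (2002).

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $\Omega,\lambda,m,k,M,p$ and the error law. They never depend on $n,H,f$ or $x$.

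### 2.1 Effective dimension

For a basis $A=(a_1,\dots,a_d)$ of $\mathbb R^d$, write $\partial_A^\alpha:=\partial_{a_1}^{\alpha_1}\cdots\partial_{a_d}^{\alpha_d}$ and
$$S(A):=\{\alpha:|\alpha|=q,\ \partial_A^\alpha m\not\equiv0\text{ on }\Omega\}.$$
Call $\nu\in[0,\infty)^d$ *admissible for $A$* if $\alpha\cdot\nu\ge q$ for every $\alpha\in S(A)$. The effective dimension is
$$\rho_p:=\min\{\nu_1+\dots+\nu_d:\ A\text{ is a basis and }\nu\text{ is admissible for }A\}.$$
Only finitely many linear programs occur, so the minimum is attained and is rational. The vector $(1,\dots,1)$ is admissible and $S(A)$ is nonempty, so $1\le\rho_p\le d$.

Fix a singular value decomposition $H=U\operatorname{diag}(\sigma_j)\widetilde U'$. Define
$$s_j:=\min(\sigma_j,1),\qquad G:=U\operatorname{diag}(s_j),\qquad v:=\prod_j s_j,\qquad b:=\max_{|\alpha|=q}s^\alpha\|\partial_U^\alpha m\|_\infty ,$$
where $s^\alpha=\prod_js_j^{\alpha_j}$. Note that $0<b\le C$. The quantity $v$ measures the volume of the window, and $b$ will measure the bias.

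**Lemma 1.** *(i) The minimum defining $\rho_p$ is attained by an orthonormal basis $U_*$ and a vector $\nu^*$. If $U=U_*$ and $s_j=h^{\nu_j^*}$ with $0<h\le1$, then $v=h^{\rho_p}$ and $b\le Ch^q$.*

*(ii) Every $H$ satisfies $v\le Cb^{\rho_p/q}$.*

*Proof.* (i) Take an optimal pair $(A,\nu)$ ordered so that $\nu_1\le\dots\le\nu_d$, and apply the Gram–Schmidt process to obtain $U_*$. Its $j$th vector lies in the span of $a_1,\dots,a_j$. Thus $\partial_{U_*}^\alpha$ is a linear combination of operators $\partial_A^\gamma$ with $|\gamma|=|\alpha|$ and $\gamma\cdot\nu\le\alpha\cdot\nu$. Hence $\nu$ is admissible for $U_*$. The claims on $v$ and $b$ follow from the definitions.

(ii) Fix an orthogonal matrix $U_0$ and put $\mu:=\max_{\alpha\in S(U_0)}s^\alpha$. The norms $\|\partial_U^\alpha m\|_\infty$ are continuous in $U$, so $b\ge c\mu$ for $U$ in a neighborhood of $U_0$.

If $\mu<1$, then $\nu_j:=q\log s_j/\log\mu$ is admissible for $U_0$, and
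$$v=\mu^{\sum_j\nu_j/q}\le\mu^{\rho_p/q}.$$
If $\mu=1$, the inequality $v\le\mu^{\rho_p/q}$ is trivial. Finitely many such neighborhoods cover the orthogonal group. ∎

### 2.2 Bias and variance with large bandwidth matrix

For $x\in\Omega$, use the coordinates $z=x+G\xi$ and put
$$K_x:=\Omega\cap(x+G[-1,1]^d).$$
On $\Omega$, the weight $w_x$ vanishes outside $K_x$. Indeed, the support of $k$ forces $|\xi_j|\le1$ when $\sigma_j\le1$, and the diameter of $\Omega$ forces it when $\sigma_j>1$. Since $H^{-1}G$ has operator norm at most one, there is a constant $r_0\in(0,1]$ such that $w_x\ge k(0)/2$ for $|\xi|\le r_0$.

For a weight $g$ lying between two positive constants, define
$$\langle\phi,\psi\rangle_g:=|K_x|^{-1}\int_{K_x}w_x\,\phi\,\psi\,g .$$
We have $w_x\ge c$ on $x+(r_0/\sqrt d)(K_x-x)\subset K_x$. By John's theorem, an affine map places $K_x$ between concentric balls of radii $1$ and $d$. Equivalence of norms on $\mathcal P$ then gives
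$$\langle P,P\rangle_g\asymp\sup_{K_x}P^2,\qquad P\in\mathcal P. \tag{1}$$

Let $P_{x,g}$ be the orthogonal projection of $m$ on $\mathcal P$ for this inner product, and let
$$\beta_g(x):=P_{x,g}(x)-m(x)$$
be the bias. Neither changes when $g$ is multiplied by a constant.

**Lemma 2.** *We have $\sup_{K_x}|m-P_{x,g}|\le Cb$. Moreover, for $f\in\mathcal F$,*
$$\int_\Omega\mathbb E\min\Big\{1,\sup_{K_x}|\widehat P_x-P_{x,f}|^2\Big\}\,dx\le\frac{C}{nv}.$$

*Proof.* Let $T_x\in\mathcal P$ be the Taylor polynomial of $m$ at $x$. Since $\Omega$ is convex,
$$|(m-T_x)(x+G\xi)|\le Cb|\xi|^q\qquad\text{whenever }x+G\xi\in\Omega. \tag{2}$$
The polynomial $P_{x,g}-T_x$ is the projection of $m-T_x$. The first claim follows from (1) and (2).

Let $\psi$ be a column vector of polynomials forming an orthonormal basis for $\langle\cdot,\cdot\rangle_f$. By (1), $|\psi|\le C$ on $K_x$. With $N:=n|K_x|$, set
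$$\widehat\Gamma:=\frac1N\sum_iw_x(Z_i)\psi(Z_i)\psi(Z_i)',\qquad
\zeta:=\frac1N\sum_iw_x(Z_i)\psi(Z_i)\{Y_i-P_{x,f}(Z_i)\}.$$
Then $\mathbb E\widehat\Gamma=I$, $\mathbb E\zeta=0$ and $\mathbb E\|\widehat\Gamma-I\|^2+\mathbb E|\zeta|^2\le C/N$. Outside an event of probability at most $C/N$, we have $\|\widehat\Gamma-I\|\le1/2$ and $\widehat P_x-P_{x,f}=\psi'\widehat\Gamma^{-1}\zeta$. The integrand is therefore at most $C/(n|K_x|)$.

Partition $\mathbb R^d$ into translates of $G[0,1)^d$. At most $3^d/v$ cells meet $\Omega$. For $x$ in a cell $D$ we have $D\cap\Omega\subset K_x$, so $\int_{D\cap\Omega}|K_x|^{-1}dx\le1$. Summing over the cells proves the second claim. ∎

The lower bounds use the following fact.

**(F)** For each $\varepsilon>0$ there is $c_\varepsilon>0$ with this property: if a polynomial $Q$ of degree at most $q$ has a coefficient of modulus at least $a$, then $|Q|\ge c_\varepsilon a$ on $[-1,1]^d$ outside a set of measure at most $\varepsilon$.

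This follows by compactness, because the zero set of a nonzero polynomial is null.

**Lemma 3.** *There is a constant $r>0$ such that, for every $H$, some ball $\mathcal B=B(x_0,r)$ with $B(x_0,2r)\subset\Omega$ has the following property. For all $x\in\mathcal B$ and $P\in\mathcal P$,*
$$\big|\{z\in K_x:\ w_x(z)\ge c,\ |m(z)-P(z)|\ge cb\}\big|\ge cv .$$

*Proof.* All the functions $\partial_U^\alpha m$ with $|\alpha|=q$ lie in one finite-dimensional space of continuous functions. Hence there is an increasing function $\omega$ with $\omega(0+)=0$ such that each $\phi$ in that space satisfies
$$|\phi(z)-\phi(z')|\le\omega(|z-z'|)\,\|\phi\|_\infty .$$

Let $\alpha^*$ attain the maximum in $b$, and let $z_0$ maximize $|\partial_U^{\alpha^*}m|$. Choose $t\in(0,1]$ with $\omega(t)\le1/2$. On $z_0+t(\Omega-z_0)$ we have $s^{\alpha^*}|\partial_U^{\alpha^*}m|\ge b/2$. This subset of $\Omega$ contains a ball $B(x_0,2r)$ whose radius does not depend on $H$.

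For $x\in\mathcal B$, $\delta\le\min(r,r_0)$ and $|\eta|\le1$, Taylor's formula gives
$$(m-P)(x+\delta G\eta)=Q(\eta)+O(\delta^q\omega(\delta)b).$$
Here $Q$ has degree at most $q$, and its coefficient of $\eta^{\alpha^*}$ has modulus at least $\delta^qb/(2\,q!)$. By (F), $|Q|\ge c_1\delta^qb$ on half of the unit ball, with $c_1$ independent of $\delta$. Fix $\delta$ so small that the remainder is at most $c_1\delta^qb/2$. ∎

For $x\in\mathcal B$, the set $K_x$ contains $x+GB(0,r)$, so $|K_x|\asymp v$.

Lemma 3 says that the approximation error is large on a fixed part of the window. The bias is a signed average of this error and could still vanish. The next lemma excludes such cancellation for some design.

**Lemma 4.** *For every $H$ there is $f\in\mathcal F$ with $\int_\Omega\beta_f^2\ge cb^2$.*

*Proof.* **One point.** Fix $x\in B(x_0,r/2)$ and put $\Delta:=m-P_{x,1}$. Let $E_g\in\mathcal P$ be determined by $\langle E_g,P\rangle_g=P(x)$ for all $P\in\mathcal P$.

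Suppose $\varepsilon_g:=\sup_{K_x}|g-1|\le1/2$. Comparing Gram matrices and using (1), we get $|E_g|\le C$ and $|E_g-E_1|\le C\varepsilon_g$ on $K_x$. Since $\Delta$ is orthogonal to $\mathcal P$ for $\langle\cdot,\cdot\rangle_1$,
$$\beta_g(x)-\beta_1(x)=\langle E_g,\Delta\rangle_g=\langle E_g(g-1),\Delta\rangle_1=\langle E_1\Delta,\,g-1\rangle_1+O(\varepsilon_g^2b). \tag{3}$$

Because $\langle E_1,1\rangle_1=1$, some coefficient of $E_1$ in the variable $\xi$ has modulus at least $c$. Apply (F) with an exceptional set smaller than half of the set in Lemma 3. This gives
$$\langle|E_1\Delta|,1\rangle_1\ge cb. \tag{4}$$
Statements (3) and (4) hold equally for all $x\in\mathcal B$.

Take $g=1+t\operatorname{sign}(E_1\Delta)$ on $K_x$ and $g=1$ elsewhere, where $t$ is a small constant with $(1+t)/(1-t)\le\lambda$. Then (3) is at least $ctb-Ct^2b\ge c'b$. One of the two weights $g$ and $1$, denoted by $g_x$, therefore satisfies $|\beta_{g_x}(x)|\ge cb$.

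**Nearby points.** Let $x'=x+G\tau$ with $|\tau|\le r/2$. Let $\chi(\xi)$ be the vector of monomials of degree at most $p$ in $\xi=G^{-1}(z-x)$. Put
$$\Gamma(\tau):=\frac1v\int_\Omega w_{x'}\,\chi\chi'\,g_x,\qquad \varphi(\tau):=\frac1v\int_\Omega w_{x'}\,\chi\,(m-T_x)\,g_x .$$
Only $\xi\in[-2,2]^d$ contributes, and the eigenvalues of $\Gamma(\tau)$ lie between positive constants. By (2) and the bound $|w_{x'}-w_x|\le C|\tau|$,
$$\Gamma(\tau)-\Gamma(0)=O(|\tau|),\qquad\varphi(\tau)=O(b),\qquad\varphi(\tau)-\varphi(0)=O(b|\tau|).$$
Since $\beta_{g_x}(x')=\chi(\tau)'\Gamma(\tau)^{-1}\varphi(\tau)-(m-T_x)(x')$, it follows that
$$|\beta_{g_x}(x')-\beta_{g_x}(x)|\le Cb|\tau|.$$
Thus $|\beta_{g_x}|\ge cb$ on a set of measure at least $cv$ around $x$. On this set the bias depends only on the weight in $x+G[-2,2]^d$.

**Assembly.** The lattice $x_0+5G\mathbb Z^d$ has at least $c/v$ points $x$ in $B(x_0,r/2)$, and their boxes $x+G[-2,2]^d$ are disjoint. Let $g=g_x$ on each box and $g=1$ elsewhere. Then $f:=g/\int_\Omega g$ belongs to $\mathcal F$, and $|\beta_f|\ge cb$ on a set of measure at least $c$. ∎

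### 2.3 Optimal convergence rate

**Theorem 1.** *Suppose (A1)–(A3). Then, uniformly in $n$, $H$ and $f\in\mathcal F$,*
$$R_f(H)\asymp\min\Big\{1,\int_\Omega\beta_f^2+\frac1{nv}\Big\}, \tag{5}$$
$$\sup_{f'\in\mathcal F}R_{f'}(H)\asymp R_f^*(H)\asymp\min\Big\{1,\ b^2+\frac1{nv}\Big\}. \tag{6}$$

*Proof.* The choice of $M$ gives
$$|[y]-m(z)|\asymp\min\{1,|y-m(z)|\},\qquad y\in\mathbb R,\ z\in\Omega. \tag{7}$$
All the upper bounds follow from (7) and Lemma 2.

We next show that both risks are at least $c\min\{1,(nv)^{-1}\}$. Fix a ball $\mathcal B'\subset\Omega$ on which $|m|\ge c$, take $x,z\in\mathcal B'$, and condition on the $Z_i$. Let $N_x$ be the number of $Z_i$ in $K_x$.

If the fit is not unique, the squared error is $m(z)^2\ge c$. Otherwise $\widehat P_x(z)=\sum_ia_iY_i$, where $\sum_ia_i=1$ and at most $N_x$ of the $a_i$ are nonzero. Hence $\sum_ia_i^2\ge1/N_x$. Let $X:=\widehat P_x(z)-m(z)$, and let $X'$ be a conditionally independent copy. The difference $X-X'=\sum_ia_i(e_i-e_i')$ has bounded kurtosis. The Paley–Zygmund inequality shows that $(X-X')^2\ge c/N_x$ with probability at least $c$. The same then holds for $X^2$, with smaller constants.

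In both cases the conditional mean squared error is at least $c/(1+N_x)$. Jensen's inequality and $\mathbb EN_x\le Cnv$ give
$$\mathbb E\{[\widehat P_x(z)]-m(z)\}^2\ge c\min\{1,(nv)^{-1}\}.$$
For $R_f$, take $z=x$. For $R_f^*$, take $x$ in the concentric ball of half the radius. A set $x+t(K_x-x)$, with a small constant $t$, then lies in $\mathcal B'$ and carries a fixed proportion of $\int_\Omega w_x$.

It remains to bound the bias terms. Lemma 3 with $P=\widehat P_x$, together with (7), gives $R_f^*\ge cb^2$. Since $|\beta_f|\le C$, the triangle inequality, (7) and Lemma 2 give
$$\int_\Omega\beta_f^2\le CR_f+\frac C{nv}.$$
If $nv\ge1$, the last term is at most $CR_f$. If $nv<1$, we already have $R_f\ge c$. This proves (5), and Lemma 4 completes the proof of (6). ∎

**Corollary 1.** *Suppose the conditions of Theorem 1. Then, for every $f\in\mathcal F$,*
$$\inf_H\sup_{f'\in\mathcal F}R_{f'}(H)\asymp\inf_HR_f^*(H)\asymp n^{-2(p+1)/(2(p+1)+\rho_p)} .$$
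*The rate is attained by $H=U_*\operatorname{diag}(h^{\nu_j^*})U_*'$ with $h=n^{-1/(2q+\rho_p)}$. The eigenvalues with $\nu_j^*=0$ may be replaced by arbitrary values at least one, including diverging ones.*

*Proof.* The upper bound follows from Lemma 1(i). By Lemma 1(ii), every $H$ satisfies
$$b^2+(nv)^{-1}\ge b^2+c\,n^{-1}b^{-\rho_p/q}\ge c\,n^{-2q/(2q+\rho_p)}.\qquad∎$$

**Remark 1.** The $d$-dimensional rate can be improved exactly when $\rho_p<d$. Non-symmetric matrices give no further gain in this rate. For diagonal matrices, the same proof applies with $A$ restricted to the coordinate basis.

## 3 Case of local constant or local linear estimation

### 3.1 Form of the effective dimension

For $p=1$, let $\mathcal H:=\operatorname{span}\{\nabla^2m(z):z\in\Omega\}$. Its noncommutative rank is the rank of $\sum_lX_lQ_l$ over the free skew field, where $(Q_l)$ is a basis of $\mathcal H$ and the $X_l$ are noncommuting variables. Fortin and Reutenauer (2004) give the formula
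$$\operatorname{ncrank}\mathcal H=d-\max_V\{\dim V-\dim\mathcal HV\}, \tag{8}$$
where $V$ ranges over the subspaces of $\mathbb R^d$ and $\mathcal HV:=\operatorname{span}\{Qa:Q\in\mathcal H,\ a\in V\}$. Only (8) is used below.

**Theorem 2.** *Suppose (A1) and (A2) for the degree concerned. Then the following hold.*

*(i) $\rho_0=\dim\operatorname{span}\{\nabla m(z):z\in\Omega\}$, the smallest number of indices in a multi-index representation of $m$.*

*(ii) $\rho_1=\operatorname{ncrank}\mathcal H$.*

*(iii) $\rho_1$ is the minimum of $2\dim u+\dim t$ over all linear coordinate systems $(u,t,y)$, with empty blocks allowed, in which*
$$m=g_0(u,t)+\sum_jy_j\,g_j(u)\quad\text{on the interior of }\Omega. \tag{9}$$

*Proof.* (i) For $q=1$, admissibility means $\nu_j\ge1$ whenever $\partial_{a_j}m\not\equiv0$. The directions with $\partial_am\equiv0$ form the orthogonal complement of the span of the gradients. Since $\Omega$ is convex, these are exactly the directions along which $m$ is constant.

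(iii) For $q=2$, admissibility means $\nu_i+\nu_j\ge2$ whenever $\partial_{a_i}\partial_{a_j}m\not\equiv0$, including $i=j$. We may suppose $\nu_j\le2$. We use the half-integrality of fractional vertex covers (Nemhauser and Trotter 1974), which has the following short proof. For $\theta\in(0,1)$, put
$$\nu_j(\theta):=1\{\nu_j>\theta\}+1\{\nu_j\ge2-\theta\}.$$
If $\nu_i+\nu_j\ge2$ and $\nu_i(\theta)=0$, then $\nu_j(\theta)=2$. Hence $\nu(\theta)$ is admissible. Also $\int_0^1\nu_j(\theta)\,d\theta=\nu_j$, so some optimal vector lies in $\{0,1,2\}^d$.

Let $u,t,y$ be the coordinates of weights $2,1,0$. Admissibility says that $\partial_y\partial_ym\equiv0$ and $\partial_t\partial_ym\equiv0$. By convexity of $\Omega$, this means that $\partial_{y_j}m=g_j(u)$. In turn, this is equivalent to (9), since $m-\sum_jy_jg_j(u)$ then has zero derivative in $y$.

(ii) Take optimal coordinates in (9), and let $V$ be the span of the $y$-directions. Then $\mathcal HV$ is orthogonal to the $t$- and $y$-directions, so $\dim\mathcal HV\le\dim u$. By (8),
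$$\operatorname{ncrank}\mathcal H\le d-\dim y+\dim u=\rho_1 .$$

Conversely, let $V$ attain the maximum in (8) and put $W:=(\mathcal HV)^\perp$. The matrices in $\mathcal H$ are symmetric, so $a'Q\tilde a=0$ for all $Q\in\mathcal H$, $a\in V\cap W$ and $\tilde a\in V+W$. Take a basis adapted to $V\cap W\subset V+W\subset\mathbb R^d$, and give its three successive parts the weights $0,1,2$. These weights are admissible, and their sum is
$$2d-\dim(V\cap W)-\dim(V+W)=2d-\dim V-\dim W=\operatorname{ncrank}\mathcal H.\qquad∎$$

**Corollary 2.** *Suppose (A1)–(A3) with $p=1$. Then the optimal rate in Corollary 1 is $n^{-4/(4+\operatorname{ncrank}\mathcal H)}$. It is faster than $n^{-4/(4+d)}$ if and only if $m$ has the form (9), in some linear coordinates, with $\dim y>\dim u$.*

**Remark 2.** Theorem 2(i) and Corollary 1 show that the multi-index structure is necessary, as well as sufficient, for the Nadaraya–Watson estimator to reduce the dimension. The rate for $p=0$ is $n^{-2/(2+\rho_0)}$ because $f$ is not supposed smooth.

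For $p=1$, the corresponding class consists of varying coefficient models with unknown indices, of the kind studied by Fan et al. (2003). Given a rational basis of $\mathcal H$, the number $\rho_1$ is computable in polynomial time (Garg et al. 2016).

### 3.2 Case of smooth design

The design in Lemma 4 is rough, and a particular smooth design can have a smaller MISE. For example, take $d=2$, $m=z_1z_2$, uniform $f$, spherically symmetric $k$ and $H=hI$. The local linear bias vanishes at distance more than $h$ from the boundary and is $O(h^2)$ elsewhere. By (5), the MISE can be $O(n^{-5/7})$, whereas $\rho_1=2$ gives $n^{-2/3}$.

The next result limits this gain. Let $\mathcal F_0$ consist of the densities proportional to
$$g_\theta:=1+Q+Lm,$$
where $Q$ and $L$ are polynomials of degrees at most two and one. Their coefficient vector $\theta$ ranges over a fixed cube $\Theta$ centered at zero, small enough that $|g_\theta-1|\le1/2$ and $\mathcal F_0\subset\mathcal F$. These densities are as smooth as $m$.

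**Theorem 3.** *Suppose (i) (A1)–(A3) hold with $p=1$ and (ii) $k$ is spherically symmetric. Then*
$$\inf_H\sup_{f\in\mathcal F_0}R_f(H)\ge c\,n^{-4/(4+\rho_1/2)} .$$

*Proof.* Fix $x\in\mathcal B$, and use $E_1$ and $\Delta$ from Lemma 4. We first show that the affine functions $E_1$ and $P_{x,1}$ have bounded coefficients in the original variable $z$.

Let $J$ be the reflection $\xi_j\mapsto-\xi_j$. It preserves $w_x$ and moves points of $K_x$ by at most $2s_j$. Since $B(x,r)\subset\Omega$ and $\Omega$ is convex,
$$JK_x\subset x+(1+2s_j/r)(K_x-x).$$
This dilated set also contains $K_x$, so $|K_x\setminus JK_x|=|JK_x\setminus K_x|\le Cs_j|K_x|$. Symmetrizing the integrals on $K_x\cap JK_x$, and using that $m$ is Lipschitz, we obtain
$$\langle\xi_j,1\rangle_1=O(s_j),\qquad\langle\xi_j,\xi_i\rangle_1=O(s_j)\ \ (i\ne j),\qquad\langle\xi_j,m\rangle_1=O(s_j).$$
The coefficients of $E_1$ and $P_{x,1}$ in $\xi$ are bounded, and $\langle\xi_j,\xi_j\rangle_1\ge c$. The normal equations
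$$\langle E_1,\xi_j\rangle_1=0,\qquad\langle P_{x,1},\xi_j\rangle_1=\langle m,\xi_j\rangle_1$$
now show that both coefficients of $\xi_j$ are $O(s_j)$. This proves the claim.

Consequently $g:=1+tE_1\Delta$ equals $g_\theta$ for some $\theta\in\Theta$, if $t$ is a small constant. Here $\varepsilon_g\le Ctb$. By (3), (4) and the Cauchy–Schwarz inequality,
$$\beta_g(x)-\beta_1(x)\ge ctb^2-Ct^2b^3\ge c'b^2 ,$$
after decreasing $t$ if necessary. Hence $\max_{\theta\in\Theta}|\beta_{g_\theta}(x)|\ge cb^2$.

By Cramer's rule, $\beta_{g_\theta}(x)$ is a polynomial in $\theta$ of degree at most $d+1$, divided by a Gram determinant that lies between positive constants. Equivalence of norms on polynomials gives $\int_\Theta\beta_{g_\theta}(x)^2\,d\theta\ge cb^4$. Integrating over $x\in\mathcal B$, we find one $f\in\mathcal F_0$ with $\int_\Omega\beta_f^2\ge cb^4$. By (5) and Lemma 1(ii),
$$R_f(H)\ge c\min\{1,\ b^4+n^{-1}b^{-\rho_1/2}\}\ge c\,n^{-4/(4+\rho_1/2)}.\qquad∎$$

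## 4 Case of higher degree

For infinitely differentiable $m$, let
$$V_\infty:=\{a\in\mathbb R^d:\ \partial_a^Nm\equiv0\text{ on }\Omega\text{ for some }N\}.$$
The binomial formula shows that $V_\infty$ is a subspace. It consists of the directions along which $m$ is a polynomial of bounded degree.

**Theorem 4.** *Suppose (A1). Then the following hold.*

*(i) If $m$ is infinitely differentiable and is not a polynomial on $\Omega$, then $\rho_0\ge\rho_1\ge\rho_2\ge\cdots$ and $\rho_p\to d-\dim V_\infty$.*

*(ii) Every rational number in $[1,d]$ equals $\rho_p$ for some $p$ and some analytic $m$.*

*Proof.* (i) Let $\nu$ be admissible for $A$ at order $q$. Suppose $|\gamma|=q+1$ and $\partial_A^\gamma m\not\equiv0$. Removing one differentiation shows that $\gamma\cdot\nu-\nu_j\ge q$ whenever $\gamma_j>0$. Multiplying by $\gamma_j$ and summing gives $q\,\gamma\cdot\nu\ge q(q+1)$. Thus $\nu$ is admissible at order $q+1$.

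Every basis has at least $d-\dim V_\infty$ vectors outside $V_\infty$. Each of these satisfies $\partial_a^qm\not\equiv0$, so it has weight at least one. Hence $\rho_p\ge d-\dim V_\infty$.

For the reverse bound, extend a basis of $V_\infty$. There is $N$ such that any derivative with more than $N$ differentiations along $V_\infty$ vanishes. For $q>N$, the weights $0$ on $V_\infty$ and $q/(q-N)$ on the other vectors are admissible. Now let $q\to\infty$.

(ii) The function $e^{z_1}$ gives the value one. For $0\le\ell\le d-2$ and $1\le N\le q/2$, consider
$$m=y^Ne^{u}+\sum_{j=1}^{\ell}e^{t_j},$$
where $u,y,t_1,\dots,t_\ell$ are distinct coordinates. We claim that
$$\rho_p=\ell+\frac q{q-N}.$$
These values exhaust the rationals in $(1,d]$.

The weights $q/(q-N)$ for $u$, one for each $t_j$, and zero otherwise are admissible. This gives the upper bound.

Suppose that some admissible pair has a smaller sum, which is then less than $\ell+2$. The space $V_\infty=\{u=0,\ t=0\}$ has codimension $\ell+1$. So exactly $\ell+1$ basis vectors lie outside $V_\infty$, and the others span it. Choose a basis vector $a$ with nonzero $u$-component and a basis vector $\tilde a\in V_\infty$ with nonzero $y$-component. Then $\partial_a^{q-N}\partial_{\tilde a}^Nm$ is a nonzero multiple of $e^u$. Their weights satisfy
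$$(q-N)\nu+N\tilde\nu\ge q,\qquad\text{and so}\qquad\nu+\tilde\nu\ge\frac q{q-N}.$$
The remaining $\ell$ vectors outside $V_\infty$ each have weight at least one. This is a contradiction. ∎

## 5 Bandwidth selection and case study

Let $\mathcal U_n$ be a $1/n$-net of the orthogonal group with $O(n^{d^2})$ elements. Consider the candidate matrices
$$U\operatorname{diag}(2^{-i_1},\dots,2^{-i_d})U',\qquad U\in\mathcal U_n,\quad0\le i_j\le\lceil\log_2n\rceil .$$
Fit the estimator with each candidate on the first $\lceil n/2\rceil$ observations. Let $\widetilde m$ be a fit with the smallest squared prediction error on the remaining observations.

**Theorem 5.** *Suppose (i) (A1)–(A3) hold and (ii) the errors are bounded. Then, for $n\ge2$,*
$$\sup_{f\in\mathcal F}\mathbb E\int_\Omega(\widetilde m-m)^2\le C\,n^{-2(p+1)/(2(p+1)+\rho_p)} .$$

*Proof.* Take $h$ as in Corollary 1, so that $h^{\nu_j^*}\ge h^{\rho_p}\ge1/n$. Round each $h^{\nu_j^*}$ down to a power of two, and replace $U_*$ by a nearest element of $\mathcal U_n$. The map $U\mapsto\|\partial_U^\alpha m\|_\infty$ is Lipschitz, so this candidate has
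$$v\ge2^{-d}h^{\rho_p},\qquad b\le C(h^q+n^{-1}).$$
By Theorem 1, it attains the stated rate.

We use the following consequence of Theorem 7.1 of Györfi et al. (2002). For bounded responses and $N$ uniformly bounded candidate estimators, selection on $n_t$ independent observations has $L^2(f)$ risk at most twice the smallest candidate risk plus $C(1+\log N)/n_t$. Here the additional term is $O(\log n/n)$, which is negligible because $\rho_p\ge1$. Finally, the $L^2(f)$ norm and the Lebesgue $L^2$ norm are equivalent on $\Omega$. ∎

The procedure uses neither $\rho_p$ nor the optimal directions. It is an exhaustive search and is not claimed to be fast for large $d$. Two examples show how the effective dimension differs from more familiar ranks.

**Example 1 (no irrelevant direction).** For $d\ge2$, let
$$m=\sum_{j=1}^{d-1}y_je^{ju}$$
in arbitrary linear coordinates. The $d$ partial derivatives are linearly independent, so $\rho_0=d$ and there is no multi-index reduction. For $p\ge1$, the argument of Theorem 4(ii) with $\ell=0$ and $N=1$ gives $\rho_p=(p+1)/p$.

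| degree | effective dimension | optimal rate |
|---|---|---|
| $0$ | $d$ | $n^{-2/(2+d)}$ |
| $1$ | $2$ | $n^{-2/3}$ |
| $2$ | $3/2$ | $n^{-4/5}$ |
| $p\ge1$ | $(p+1)/p$ | $n^{-2p/(2p+1)}$ |

If no coordinate axis lies in $V_\infty$, diagonal matrices give the effective dimension $d$ at every degree.

**Example 2 (singular Hessians without reduction).** On $\mathbb R^8$, let
$$m=\sum_{i,j=1}^2u_i\,y_{ij}\,t_j .$$
This is a known cubic with vanishing Hessian determinant (Cunha et al. 2018). At any point, choose a nonzero $2\times2$ matrix $y^0$ with $y^0t=0$ and $u'y^0=0$. The direction $y^0$ lies in the kernel of the Hessian. Since the Hessian is linear in the point, every matrix in $\mathcal H$ is singular.

Nevertheless $\rho_1=8$. The Hessians $Q_1,\dots,Q_4$ at the unit points of the coordinates $u_1,u_2,t_1,t_2$ belong to $\mathcal H$ and satisfy $\sum_lQ_l^2=2I$. Let $\Pi$ and $\widetilde\Pi$ be the orthogonal projections on $V$ and $\mathcal HV$. In the Frobenius norm,
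$$2\dim V=\sum_l\|Q_l\Pi\|^2=\sum_l\|\widetilde\Pi Q_l\Pi\|^2\le\sum_l\|\widetilde\Pi Q_l\|^2=2\dim\mathcal HV .$$
By (8), $\operatorname{ncrank}\mathcal H=8$. Thus the noncommutative rank in Corollary 2 cannot be replaced by the largest ordinary rank in $\mathcal H$.

## 6 Conclusion

The dimension reduction produced by large bandwidth matrices is measured exactly by $\rho_p$. This number starts at the number of indices, equals a noncommutative rank for the local linear estimator, and decreases to the number of non-polynomial directions, possibly through fractional values. The resulting rate is attainable from the data.

The lower bounds concern the local polynomial estimator with one global bandwidth matrix and a compactly supported kernel. They are not minimax bounds, and a method designed for a known varying coefficient structure can be faster (Fan and Zhang 1999). For the ordinary MISE over smooth designs, Corollary 2 and Theorem 3 locate the local linear effective dimension between $\rho_1/2$ and $\rho_1$. Its exact value in that setting is not determined here.
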